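\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When dynamic cut aggregation reduces to a single cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic cut aggregation, an L-shaped algorithm chooses a new partition of the scenarios in every iteration and generates one cut per aggregate. We ask when these cuts tell the master problem more than their sum does, and show that a rank condition on the partitions decides the matter. For two natural classes of schemes, the gain is exactly zero. First, suppose that $N=AT$ scenarios are reshuffled into $A$ aggregates of size $T$. With high probability, the algorithm then reproduces the iterates and lower bounds of the single-cut algorithm for $(N-1)/(A-1)-O(1)$ iterations. No scheme with $A$ aggregates can do so on all problems beyond iteration $(N-1)/(A-1)$. For large $T$ and $A>T$, the threshold is exactly $T$. A fixed partition can gain from the second iteration. Second, on simple recourse problems with independent right-hand sides, every scheme that clusters cuts by their gradients follows the single-cut algorithm for the entire run. We also treat general fixed recourse and master variables with lower bounds.
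\end{abstract}

\section{Introduction}

The L-shaped algorithm~\cite{vsw} solves a two-stage stochastic program by approximating the expected recourse function with cutting planes. Each scenario supplies one cut per iteration. The single-cut algorithm passes their sum to the master problem, and the multi-cut algorithm~\cite{bl} passes them all. A common compromise is to partition the scenarios and pass one sum per part. This costs more communication and more rows than a single cut, and the expected return is a tighter approximation.

Biel and Johansson~\cite{bj} introduced a master problem that accepts an arbitrary new partition in every iteration, and used it to group cuts by similarity. In their large-scale experiments, the purely dynamic schemes were slower than a fixed partition. They became competitive once the scenarios had been merged into fixed granules.

This raises a question that, to our knowledge, has not been posed. When the partition changes, is the approximation any tighter than the single-cut approximation? We show that often it is not. Aggregates from different iterations are useful together only if their indicator vectors satisfy a nontrivial linear relation. Random partitions avoid such relations for essentially as long as the dimension permits. Clustering by gradients can forfeit the gain for the whole run.

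The paper is arranged as follows. Section~\ref{sec:model} introduces the coupling number of a sequence of partitions and shows that it governs the gain. Section~\ref{sec:review} reviews related results. Section~\ref{sec:random} locates the threshold for random partitions, and Section~\ref{sec:gradient} treats clustering. Section~\ref{sec:example} gives an example before we conclude. The proofs are collected in the appendices.

\section{Master problems with changing partitions}
\label{sec:model}

We minimize $c^\top x+Q(x)$ over a nonempty polytope $X\subset\R^n$, where
\[
Q(x)=\sum_{s=1}^N\pi_sQ_s(x),\qquad
Q_s(x)=\min\{q_s^\top y : Wy=h_s-B_sx,\ y\ge0\}.
\]
The matrix $W$ has $m$ rows, all $\pi_s$ are positive, and each $Q_s$ is finite on $X$. At the iterate $x^k$, an optimal dual vertex $\lambda_{s,k}$ gives the cut
\[
\ell_{s,k}(x)=\pi_s\lambda_{s,k}^\top(h_s-B_sx).
\]
We collect these in a vector $\ell_k(x)\in\R^N$. When we compare algorithms, they start at the same point and select dual vertices by the same rule, which depends only on the subproblem.

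\subsection{The single-cut model and the dynamic model}

After $K$ iterations, the single-cut master minimizes $c^\top x+G_K(x)$ over $X$, where
\[
G_K(x)=\max_{k\le K}\ \one^\top\ell_k(x).
\]
A dynamic scheme chooses in iteration $k$ a partition $\cS^k$ of the scenarios into $A_k$ nonempty aggregates. The master problem of~\cite{bj} has a free variable $\theta_s$ for every scenario. It minimizes $c^\top x+M_K(x)$, where
\begin{equation}\label{eq:model}
M_K(x)=\min\Big\{\one^\top\theta : \sum_{s\in S}\theta_s\ge\sum_{s\in S}\ell_{s,k}(x),\ \ S\in\cS^k,\ k\le K\Big\}.
\end{equation}
For the same iterates, $G_K\le M_K\le Q$. In~\cite{bj}, aggregated cuts that the current master solution satisfies are omitted, which can only lower the model. We keep all cuts unless we say otherwise, and we always keep those of the first iteration.

\subsection{The coupling number}

Let $V_k\subseteq\R^N$ be the space of vectors that are constant on each aggregate of $\cS^k$.

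\begin{definition}
A \emph{coupling} of $\cS^1,\dots,\cS^K$ is a tuple $(u_1,\dots,u_K)$ such that
\[
u_k\in V_k,\qquad \one^\top u_k=0,\qquad u_1+\dots+u_K=0.
\]
The \emph{coupling number} $\kappa_K$ is the dimension of the space of couplings.
\end{definition}

The coupling number is nondecreasing in $K$, and
\begin{equation}\label{eq:kappa}
\kappa_K=1+\sum_{k=1}^K(A_k-1)-\dim(V_1+\dots+V_K).
\end{equation}
A static scheme with $A$ aggregates has $\kappa_K=(K-1)(A-1)$.

\begin{theorem}\label{thm:collapse}
If $\kappa_K=0$, then $M_K=G_K$ for every problem and all iterates. If, in addition, some aggregated cuts are omitted, then the model is the maximum of $\one^\top\ell_k(x)$ over the iterations $k$ in which no cut was omitted.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

Thus, if $\kappa_K=0$, the iterates $x^1,\dots,x^{K+1}$ and their lower bounds form a run of the single-cut algorithm. Omitting even one aggregate makes its whole iteration ineffective for as long as the coupling number remains zero.

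Small changes to a static partition suffice for this. Place $N=AT$ scenarios on a cycle, cut it into arcs of length $T$, and rotate the arcs by one position per iteration. A vector in $V_k$ can change value only at the boundaries of $\cS^k$. The first $T$ partitions share no boundary, so $\kappa_T=0$. Yet each aggregate exchanges only one scenario per iteration.

For the converse, let $\xi_{s,k}$ be independent standard normal variables. Put $h_{s,k}=\xi_{s,k}-\frac1N\sum_t\xi_{t,k}$ and $R=1+4\max_{s,k}|h_{s,k}|$, and consider
\begin{equation}\label{eq:test}
\min\Big\{-\frac1{2K}\sum_{k=1}^Kx_k+\frac1N\sum_{s=1}^N\max_{k\le K}(x_k+h_{s,k})\ :\ 0\le x_k\le(K+1-k)R\Big\}.
\end{equation}

\begin{theorem}\label{thm:gain}
Fix $\cS^1,\dots,\cS^K$, and run the algorithm on~\eqref{eq:test} from the upper corner of the box. Let $z$ be the lower bound after $K$ iterations. If $\kappa_K=0$, as for the single-cut algorithm, then $z=0$. If $\kappa_K>0$, then $z>0$ almost surely. If every partition has $A$ aggregates of size $T$, then
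\[
\E z\ \ge\ \frac{\kappa_K}{3KA\sqrt T}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

\section{Review of related results}
\label{sec:review}

\subsection{Static and nested aggregation}

Birge and Louveaux~\cite{bl} compared the two extreme partitions and suggested intermediate ones. Trukhanov, Ntaimo and Schaefer~\cite{tns} merge aggregates during the run. Wolf and Koberstein~\cite{wk} replace old cuts by their sum. Adaptive partition methods refine the aggregates using dual solutions~\cite{sl,rlm}, and the recent method of~\cite{hms} works along a refinement chain.

Closest to our setting, Ram\'irez-Pico, Ljubi\'c and Moreno~\cite{rlm} also keep one master variable per scenario. They show that their bounds improve under refinement, and give conditions under which a partition is exact. These comparisons concern nested partitions, which are coupled whenever the coarser one has at least two aggregates. For arbitrary partitions, the analysis in~\cite{bj} addresses finite convergence and counts the cuts that might be generated. It does not compare $M_K$ with $G_K$.

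\subsection{Ranks of incidence matrices}

The dual of~\eqref{eq:model} is the balancedness program of Bondareva and Shapley~\cite{shapley}. In statistics, the condition $\kappa_K=0$ is known as connectedness of a $K$-way classification. In Theorem~\ref{thm:general} we verify it using pairs of scenarios that differ in only one classification, an idea of Weeks and Williams~\cite{ww}.

Stacking the incidence matrices of random partitions gives Gallager's ensemble of parity-check matrices~\cite{gallager}, and we use his expected weight enumerator. For fixed degrees, it is known that the rate of a random regular code approaches its design rate~\cite{mc}. The bounded-$T$ part of our proof is a version of that calculation. Invertibility is known for related square ensembles, including regular graphs of fixed degree at least three~\cite{huang} and matrices whose rows are random halves~\cite{nguyen}. We need a bound that covers all aggregate sizes and reaches within a bounded number of dimensions of the square case. We know of no such bound for partitions, and prove one.

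\section{Reshuffled aggregation}
\label{sec:random}

\begin{definition}
Let $N=AT$ with $A,T\ge2$. The \emph{reshuffled scheme} draws $\cS^1,\cS^2,\dots$ independently and uniformly from the partitions into $A$ aggregates of size $T$.
\end{definition}

This is the \textbf{SelectUniform} rule of~\cite{bj} when the cuts arrive in a new random order in each iteration. It has the same aggregation size and level as uniform static aggregation.

\subsection{The threshold}

Since $\dim(V_1+\dots+V_K)\le N$, a coupling must eventually appear. Our main result is that reshuffling produces none until it is nearly forced to.

\begin{theorem}\label{thm:threshold}
Let $D=N-1-K(A-1)$.
\begin{enumerate}
\item[(a)] If $D<0$, every scheme with $A$ aggregates per iteration has $\kappa_K\ge-D>0$.
\item[(b)] For every $\varepsilon>0$ there is a $D_0$, independent of $A$ and $T$, such that the reshuffled scheme has $\Prob(\kappa_K>0)\le\varepsilon$ whenever $D\ge D_0$.
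\item[(c)] There are absolute constants $T_0$ and $C_0$ such that, for $T\ge T_0$ and $D\ge0$, the reshuffled scheme has
\[
\Prob(\kappa_K>0)\le2^{1-D}+C_0/N.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

For $K=T-1$, $T$ and $T+1$, the values of $D$ are $A+T-2$, $T-1$ and $T-A$. Combining the three theorems gives the following.

\begin{corollary}\label{cor:T}
With probability tending to one as $N\to\infty$, uniformly in $T$, the first $T-1$ master problems of the reshuffled scheme are equivalent to single-cut masters on every problem. If $T\to\infty$, the same holds for the first $T$. If $A>T$, then on problem~\eqref{eq:test} with $K=T+1$, master problem $T+1$ almost surely gives a strictly better bound than the single-cut master.
\end{corollary}

The transition also shows in the size of the gain. On problem~\eqref{eq:test}, a static scheme has $\E z\ge1/(12\sqrt T)$ for every $K\ge2$. The reshuffled scheme has $z=0$ with high probability below the threshold, and $\E z\ge1/(12\sqrt T)$ once $K\ge2(N-1)/(A-1)$.

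\subsection{Lower bounds on the master variables}

Theorem~\ref{thm:collapse} uses that the $\theta_s$ are free. Implementations often impose valid bounds $\theta_s\ge b_s(x)$, where $b_s$ is a constant or comes from a multi-cut warm start. Let $M_K^b$ be the model~\eqref{eq:model} with such bounds, fixed in advance. Put $b=\sum_sb_s$ and
\[
\gamma_K(x)=\max_{k\le K,\ S\in\cS^k}\Big|A\sum_{s\in S}(\ell_{s,k}-b_s)(x)-\sum_{s=1}^N(\ell_{s,k}-b_s)(x)\Big|.
\]
This is the largest error made by estimating a sum over all scenarios from one aggregate.

\begin{theorem}\label{thm:bounds}
For the reshuffled scheme, with probability at least $1-4KA\exp(-10^{-4}T/K)$, the inequality
\[
M_k^b(x)\le\max\big\{G_k(x),\ b(x)+12\sqrt K\,\gamma_k(x)\big\}
\]
holds simultaneously for all $k\le K$ and all problems, bounds, iterates and points $x$.
\end{theorem}

\begin{corollary}\label{cor:bounds}
Let $0<\delta\le R$. Suppose that the single-cut iterates $x^2,\dots,x^{K+1}$ are unique master solutions. Suppose also that, for all $j\le k\le K$, we have $G_k(x^{k+1})\ge b(x^{k+1})+\delta$, and the $N$ numbers $N(\ell_{s,j}-b_s)(x^{k+1})$ lie in an interval of length $R$. Then the reshuffled algorithm with bounds has the same iterates and lower bounds with probability at least
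\[
1-6K^2A\exp\Big(-\frac{T\delta^2}{10^4KR^2}\Big).
\]
\end{corollary}
\begin{proof}
Both results are proved in Appendix~\ref{sec:proofs}.
\end{proof}

Hence, bounds whose sum is slack by a fixed relative margin do not help during the first $\Omega(T/\log N)$ iterations.

\section{Gradient-based aggregation}
\label{sec:gradient}

One might expect to do better by grouping similar cuts. In this section only the right-hand side is random, so $B_s=B$ and $q_s=q$.

\begin{definition}
A scheme is \emph{gradient-based} if scenarios $s$ and $t$ share an aggregate of $\cS^k$ whenever $B^\top\lambda_{s,k}=B^\top\lambda_{t,k}$.
\end{definition}

The \textbf{K-medoids} rule of~\cite{bj} with the angular distance is gradient-based, provided that each cut is assigned to its nearest medoid and ties are broken in a fixed order. The medoids may be chosen in any way.

\subsection{Simple recourse}

A simple recourse problem has
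\[
Q_s(x)=\sum_{i=1}^m\max\{q_i^+(h_s-Bx)_i,\ -q_i^-(h_s-Bx)_i\},\qquad q_i^++q_i^->0.
\]
We take the $i$th dual variable to be $q_i^+$ if $(h_s-Bx)_i>0$, and $-q_i^-$ otherwise.

\begin{theorem}\label{thm:simple}
Consider a simple recourse problem in which the components of $h$ are independent under $\pi$. Every gradient-based scheme has $M_K=G_K$ for all $K$ and all iterates.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

Such a scheme may send up to $2^m$ cuts per iteration, and it may merge only cuts that are exactly parallel. Its entire run is still a run of the single-cut algorithm.

\subsection{General fixed recourse}

Now let $\Lambda=\{\lambda:W^\top\lambda\le q\}$ be any nonempty polytope. Let $\pi_s=1/N$, and let $h_1,h_2,\dots$ be independent samples from a distribution with finite mean and an everywhere positive density. Write $\bar x^1,\dots,\bar x^K$ for the single-cut iterates of the problem with the exact expectation, starting from $\bar x^1=x^1$.

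\begin{theorem}\label{thm:general}
Suppose that $\bar x^2,\dots,\bar x^K$ are unique master solutions, and that
\begin{equation}\label{eq:generic}
(\lambda-\lambda')^\top B(\bar x^j-\bar x^k)\ne0
\end{equation}
for all $j\ne k$ and all vertices $\lambda,\lambda'$ of $\Lambda$ with $B^\top\lambda\ne B^\top\lambda'$. Then, almost surely, for all sufficiently large $N$, every gradient-based scheme has $\kappa_K=0$ on the sampled problem.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

\section{An example}
\label{sec:example}

The loss can change the iteration count by an unbounded factor. Let $t_i=2^{-i}$ for $0\le i<T$, and let $t_T=0$. Consider the newsvendor problem
\[
\min_{0\le x\le1}\ -2^{-T}x+4\sum_{s=1}^N\pi_s\max\{0,x-h_s\}.
\]
For each $0\le i<T$, one scenario has $h_s=(t_i+t_{i+1})/2$ and $\pi_s=(t_i-t_{i+1})/2$. The other $N-T$ scenarios have $h_s=2$ and share the remaining probability. On $[0,1]$ we then have $Q(x)=\max_{0\le i\le T}(2t_ix-t_i^2)$.

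Start at $x^1=1$. The cuts $0$ and $2tx-t^2$ meet at $t/2$, so the single-cut iterates are $1,0,\frac12,\frac14,\dots,2^{-T}$. Each master solution is unique, and only the last is optimal.

A partition that is drawn uniformly once and then kept separates the $T$ special scenarios with probability at least $1-T^2/(2A)$. In that case the cuts at $1$ and $0$ give an exact model, and the third iterate is optimal. If the partition is redrawn in every iteration, Corollary~\ref{cor:T} applies. Thus, as $A/T^2\to\infty$, reshuffling raises the number of iterates from three to more than $T$ with probability tending to one.

\section{Discussion and conclusion}

\subsection{Discussion}

If each worker aggregates only its own scenarios, the model~\eqref{eq:model} is a sum over workers. When no worker's partitions are coupled, the algorithm is equivalent to sending one cut per worker.

The coupling number also suggests a reason why granulation helps. Granules of size $g$ replace $N$ by about $N/g$ in the dimension count. The largest instances in~\cite{bj} have $3125$ scenarios per worker. With $20$ aggregates, a coupling is not forced until iteration $165$. With granules of size $100$, it is forced in iteration $2$. We have not tested whether this accounts for the reported timings, and the sampled discrete distributions used there do not meet the hypotheses of Section~\ref{sec:gradient}.

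Some questions remain open. Theorem~\ref{thm:threshold} does not settle the boundary case $K=T$ for bounded $T$. Condition~\eqref{eq:generic} can fail when iterates share coordinates, and then a gain is not excluded. We also do not estimate iteration counts beyond the threshold.

\subsection{Conclusion}

A sequence of partitions can strengthen the single-cut master if and only if its coupling number is positive. Random reshuffling postpones this essentially as long as any scheme with the same number of aggregates can. Clustering by gradients gains nothing on simple recourse problems with independent right-hand sides. An aggregation rule should therefore take its earlier partitions into account, for example by always refining one fixed partition. Its model is then at least as strong as the static model of that partition at the same iterates.

\appendix

\section{Proofs}
\label{sec:proofs}

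\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Collect the multipliers of iteration $k$ in a vector $y_k\in V_k$. Linear programming duality gives
\begin{equation}\label{eq:dual}
M_K(x)=\max\Big\{\sum_ky_k^\top\ell_k(x) : y_k\in V_k,\ y_k\ge0,\ \sum_ky_k=\one\Big\}.
\end{equation}
Let $\bar y_k$ be the mean of the entries of $y_k$. Then $\sum_k\bar y_k=1$, and the vectors $y_k-\bar y_k\one$ form a coupling. If $\kappa_K=0$, it follows that $y_k=\bar y_k\one$ for all $k$. So~\eqref{eq:dual} maximizes over convex combinations of the single cuts. Omitting an aggregate $S\in\cS^k$ adds the constraint that $y_k$ vanishes on $S$, which now means $\bar y_k=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Let $H=\max_{s,k}|h_{s,k}|$. We first show that $\ell_{s,k}(x)=(x_k+h_{s,k})/N$ for all $s$ and $k$. This holds for $k=1$, since the first coordinate of the starting point exceeds the others by more than $2H$.

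Suppose that it holds up to $k<K$. Then $M_k$ depends only on $x_1,\dots,x_k$, so the master sets the other coordinates to their upper bounds. Moreover, $M_k(x)\ge\max_{j\le k}x_j$, and $M_k(x)\le H$ when $x_1=\dots=x_k=0$. An optimal solution therefore has $\frac12\max_{j\le k}x_j\le H$. Its coordinate $k+1$ exceeds every other coordinate by more than $2H$, which proves the claim for $k+1$.

In particular, $G_K(x)=\max_kx_k$, and $z=0$ if $\kappa_K=0$. Now let $u$ be a coupling with entries in $[-1,1]$. Taking $y_k=(\one+u_k)/K$ in~\eqref{eq:dual} gives
\[
M_K(x)\ge\frac1K\sum_kx_k+\frac1{KN}\sum_{k,s}u_k(s)\xi_{s,k}.
\]
Hence $z$ is at least the last term. If $u\ne0$, that term is almost surely positive for either $u$ or $-u$.

For aggregates of equal size, record each coupling by its $KA$ values on the aggregates. The admissible couplings form a central section $P$ of $[-1,1]^{KA}$ of dimension $\kappa=\kappa_K$, and
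\[
z\ge\frac1{KA\sqrt T}\max_{u\in P}u^\top g,
\]
where $g$ is a standard normal vector. Assume $\kappa\ge1$. By Vaaler's theorem~\cite{vaaler}, every such section has volume at least $2^\kappa$. A ball of this volume has radius at least $2\sqrt{\kappa/(2\pi e)}$. By Urysohn's inequality, balls minimize mean width among convex bodies of given volume. Finally, a standard normal vector in $\R^\kappa$ has expected length at least $\sqrt{2\kappa/\pi}$. Therefore $\E\max_{u\in P}u^\top g\ge2\kappa/(\pi\sqrt e)\ge\kappa/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Part (a) follows from~\eqref{eq:kappa}. For the other parts, we count solutions modulo two.

\emph{Reduction to a sum.} The $KA\times N$ incidence matrix of the aggregates has real rank $N-D-\kappa_K$, and its rank over $\mathbb F_2$ is no larger. So at least $2^{D+\kappa_K}$ sets of scenarios meet every aggregate in an even number of elements. Such sets have even size. For even $w$, let $p_w$ be the probability that a fixed $w$-set meets every aggregate of one random partition evenly. Put
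\[
\mu(w)=2^{1-N}\binom Nw,\quad L(w)=2^{A-1}p_w,\quad \rho=1-\frac{2w}N,\quad v=\min\{w,N-w\}.
\]
Then $\mu$ is a probability distribution on the even values of $w$, and
\begin{equation}\label{eq:Z}
1+\Prob(\kappa_K>0)\le\E2^{\kappa_K}\le2^{-D}\sum_{w\text{ even}}\binom Nwp_w^K=\sum_{w\text{ even}}\mu(w)L(w)^K.
\end{equation}

Let $\varphi_i(w)$ be the mean of $(-1)^{|I\cap U|}$, where $U$ is a fixed $w$-set and $I$ is a uniform $i$-set. Since $w$ is even, $\varphi_{N-i}=\varphi_i$. Expanding the product of $(1+(-1)^{|S\cap U|})/2$ over the aggregates $S$ gives
\begin{equation}\label{eq:fourier}
p_w=2^{-A}\sum_{j=0}^A\binom Aj\varphi_{jT}(w).
\end{equation}
Lemma~\ref{lem:kraw} and $1-\rho^2\ge2v/N$ show that, for $1\le j\le A/2$,
\begin{equation}\label{eq:beta}
|\varphi_{jT}(w)|\le\beta_j^{jT/2},\qquad\beta_j=\min\{1-v/N,\ \rho^2+j/A\}.
\end{equation}

\emph{Part (c).} For $K=T-1$ we have $2^{1-D}=2^{3-A-T}\le2/N$. Since $\kappa_K$ is monotone, we may assume $K\ge T-1$. Also, $D\ge0$ implies $K<2T$. Fix an absolute constant $\alpha\in(0,\frac12)$ such that $\sum_{v\le\alpha N}\binom Nv\le e^{N/200}$ for all $N$. Throughout, $T$ is sufficiently large and all implied constants are absolute.

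The terms with $v=0$ contribute at most $2^{1-D}$ to~\eqref{eq:Z}. We split the other terms into three ranges.

First, let $1\le v\le A/4$. One of $U$ and its complement has $v$ elements, and this set misses some aggregate. If $U$ meets all aggregates evenly, the intersections with this $v$-set have a common parity, which must then be even. So $v$ is even, and the set lies within $v/2$ aggregates. With $\zeta=ev/(2A)<\frac12$, a union bound gives
\[
p_w\le\binom A{v/2}\Big(\frac v{2A}\Big)^v\le\zeta^{v/2}.
\]
Since $\binom Nv\le(eN/v)^v\le(4T/\zeta)^v$, we obtain
\[
\binom Nwp_w^K\le\big(4T\zeta^{K/2-1}\big)^v\le(\zeta/T)^v\le\frac{ev}{N}2^{-v}.
\]
These terms sum to $O(1/N)$.

Second, let $A/4<v\le\alpha N$. By~\eqref{eq:beta}, $|\varphi_{jT}|\le e^{-j/8}$ for $j\le A/2$. Let $J$ count the heads among $A$ fair coins, and group the coins into $\lfloor A/2\rfloor$ disjoint pairs. Then $\min\{J,A-J\}$ is at least the number of pairs showing different faces. Hence~\eqref{eq:fourier} yields
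\[
p_w\le\E e^{-\min\{J,A-J\}/8}\le\Big(\frac{1+e^{-1/8}}2\Big)^{\lfloor A/2\rfloor}\le e^{-A/50}.
\]
Thus $p_w^K\le e^{-N/100}$, and this range contributes at most $2e^{-N/200}$.

Third, let $v>\alpha N$, and put $\eta=(1-\alpha)^{T/2-2}$. We may assume $\eta\le1/32$. By~\eqref{eq:beta},
\[
\beta_j^{T/2}\le\eta\beta_j^2\le4\eta\max\{\rho^4,(j/A)^2\}.
\]
Using~\eqref{eq:fourier}, the symmetry $j\leftrightarrow A-j$, and $\binom Aj\le(eA/j)^j$, we find
\[
L(w)\le(1+4\eta\rho^4)^A+\sum_{1\le j\le A/2}\Big(\frac{4e\eta j}A\Big)^j\le\exp\Big(4\eta A\rho^4+\frac{16e\eta}A\Big).
\]
Since $K<2T$ and $\eta T^2=O(1)$, the inequality $e^y\le1+ye^y$ gives
\[
L(w)^K\le e^{O(1/N)}e^{N\rho^4/4}\le e^{O(1/N)}\big(1+N\rho^4e^{N\rho^2/4}\big).
\]
Under $\mu$, the event $\sqrt N|\rho|\ge t$ has probability at most $4e^{-t^2/2}$. So the $\mu$-mean of $N^2\rho^4e^{N\rho^2/4}$ is $O(1)$, and this range contributes at most $1+O(1/N)$. Adding the contributions proves (c).

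\emph{Part (b).} Since $N>D$, part (c) covers $T\ge T_0$. If $T<T_0\le D$, then $K\le T-1$. For $T=2$ this means $K=1$ and $\kappa_K=0$. It remains to show that the right side of~\eqref{eq:Z} is at most $1+o(1)$ when $T\ge3$ is fixed, $K=T-1$ and $N\to\infty$.

Fix a partition, and select each scenario independently with probability $p=w/N$. Let $Y$ be the number selected, and let $F$ be the event that every aggregate contains an even number of them. Then
\begin{equation}\label{eq:tilt}
p_w=\Prob(F\mid Y=w)=\Big(\frac{1+\rho^T}2\Big)^A\,\frac{\Prob(Y=w\mid F)}{\Prob(Y=w)}.
\end{equation}

Suppose that $|\rho|\le N^{-2/5}$. Given $F$, the variable $Y$ is a sum of $A$ independent variables with generating function
\[
t\mapsto\frac{(1-p+pt)^T+(1-p-pt)^T}{1+\rho^T}.
\]
Each has span two, mean $Tp+O(\rho^2)$ and variance $T/4+O(|\rho|)$. The conditional mean of $Y$ is therefore $w+o(\sqrt N)$. We apply the local limit theorem for lattice variables to both probabilities in the last quotient of~\eqref{eq:tilt}. It holds uniformly here, because the supports are fixed and finite and the point masses are bounded away from zero. The quotient tends to $2$. Since $A\rho^T\to0$, we get $L(w)\to1$ uniformly in this range.

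Suppose that $|\rho|>N^{-2/5}$. As $w$ is a mode of $Y$, we have $\Prob(Y=w)\ge1/(N+1)$, so $L(w)\le(N+1)(1+|\rho|^T)^A$. Also $\mu(w)\le2e^{-NI(|\rho|)}$, with $I$ as in Lemma~\ref{lem:entropy}. That lemma and $I(r)\ge r^2/2$ give
\[
\mu(w)L(w)^K\le2(N+1)^T\exp(-\delta_TN^{1/5}/2).
\]
These terms sum to $o(1)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Write $\|u\|=\frac1N\sum_s|u(s)|$. We first show that, with the stated probability,
\begin{equation}\label{eq:l1}
\sum_k\|u_k\|\le6\sqrt K\,\Big\|\sum_ku_k\Big\|\qquad\text{for all }u_k\in V_k\text{ with }\one^\top u_k=0.
\end{equation}

Give each scenario independent uniform labels $a_k(s)\in\{1,\dots,A\}$, for $k\le K$. Let $\mathcal F$ be the set of tuples $f=(f_1,\dots,f_K)$ of mean-zero functions on the labels with $\sum_{k,a}|f_k(a)|=A$. Put $Y_f(s)=\sum_kf_k(a_k(s))$. The summands are independent and centered. Symmetrization, Khintchine's inequality and the Cauchy--Schwarz inequality give
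\[
\E|Y_f(s)|\ge\frac1{2\sqrt2}\,\E\Big(\sum_kf_k(a_k(s))^2\Big)^{1/2}\ge\frac1{3\sqrt K}.
\]

Let $\Gamma=\sup_{f\in\mathcal F}\big|\|Y_f\|-\E\|Y_f\|\big|$. Take independent random signs $\epsilon_s$, and let $Z_{k,a}$ be the sum of the $\epsilon_s$ with $a_k(s)=a$. For $f\in\mathcal F$,
\[
\Big|\frac1N\sum_s\epsilon_sY_f(s)\Big|\le\frac1T\max_{k,a}|Z_{k,a}|.
\]
The symmetrization and contraction inequalities~\cite[Lemma 6.3 and Theorem 4.12]{lt} state that, for convex increasing $\Phi\colon\R_+\to\R_+$,
\[
\E\Phi(\Gamma)\le\E\Phi\Big(4\sup_{f\in\mathcal F}\Big|\frac1N\sum_s\epsilon_sY_f(s)\Big|\Big).
\]
For $|\tau|\le1$ we have $\E e^{\tau Z_{k,a}}=(1+(\cosh\tau-1)/A)^N\le e^{T\tau^2}$. Thus $\E e^{\tau T\Gamma/4}\le2KAe^{T\tau^2}$ for $0<\tau\le1$. With $t=1/(12\sqrt K)$ and $\tau=t/8$, this gives
\[
\Prob(\Gamma>t)\le2KAe^{-Tt^2/64}.
\]

By Chernoff's bound, all label classes have size within $tT$ of $T$, except with probability at most $2KAe^{-Tt^2/3}$. For each $k$, choose the surplus scenarios of the overfull classes uniformly, and assign them uniformly to the vacancies in the other classes. By symmetry, the resulting partitions are independent and uniform. On the event just described, this changes $Y_f$ in norm by at most $\frac1N\sum_{k,a}tT|f_k(a)|=t$. If also $\Gamma\le t$, the new norm is at least $1/(3\sqrt K)-2t=1/(6\sqrt K)$ for all $f\in\mathcal F$. This is~\eqref{eq:l1}.

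Now assume~\eqref{eq:l1}. It also holds for the first $k$ partitions, by setting the later vectors to zero. Let $d_j\in\R^N$ have entries $(\ell_{s,j}-b_s)(x)$. By duality, $M_k^b(x)-b(x)$ is the maximum of $\sum_{j\le k}y_j^\top d_j$ over nonnegative $y_j\in V_j$ with $r=\one-\sum_jy_j\ge0$. Write $y_j=\bar y_j\one+u_j$ with $u_j$ centered, and let $\bar r=1-\sum_j\bar y_j\in[0,1]$. Then
\[
\Big\|\sum_ju_j\Big\|=\|r-\bar r\one\|\le2\bar r,\qquad u_j^\top d_j\le\gamma_k(x)\|u_j\|.
\]
Consequently,
\[
\sum_jy_j^\top d_j\le(1-\bar r)\big(G_k(x)-b(x)\big)+\bar r\cdot12\sqrt K\,\gamma_k(x),
\]
which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
The single-cut iterates and their cuts do not depend on the partitions. By Hoeffding's inequality~\cite{hoeffding}, the mean of $T$ draws without replacement from numbers of range at most $R$ deviates from its expectation by more than $t$ with probability at most $2e^{-2Tt^2/R^2}$. Hence $\gamma_k(x^{k+1})\le\delta/(12\sqrt K)$ for all $k\le K$, except with probability at most $2K^2A\exp(-T\delta^2/(72KR^2))$.

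On this event and that of Theorem~\ref{thm:bounds}, we have $M_k^b(x^{k+1})=G_k(x^{k+1})$. Since $M_k^b\ge G_k$ everywhere, $x^{k+1}$ is also the unique solution of the master with bounds. Induction on $k$ and a union bound finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Fix $x$, and regard $h$ as a random vector with law $\pi$ and components $h_{(i)}$. Let $E_{i,k}$ be the event $h_{(i)}>(Bx^k)_i$. Let $Y_{i,k}$ equal $q_i^+(h-Bx)_i$ on $E_{i,k}$, and $-q_i^-(h-Bx)_i$ on its complement. Put $Y_k=\sum_iY_{i,k}$. The cut of an aggregate $S\in\cS^k$ has the value $\E[Y_k\one_S]$, and $G_K(x)=\max_k\E Y_k$.

For fixed $i$, the distinct nontrivial events among the $E_{i,k}$ form a chain. Their indicators and the constant function are therefore linearly independent. Moreover, $Y_{i,k}$ depends on $k$ only through $E_{i,k}$. So there is a function $f_i$ of $h_{(i)}$ with
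\[
\E f_i=0,\qquad\E\big[(f_i-Y_{i,k}+\E Y_{i,k})\one_{E_{i,k}}\big]=0\quad\text{for all }k.
\]
For trivial events, the second equation is automatic.

The variable $f_i-Y_{i,k}+\E Y_{i,k}$ integrates to zero over $E_{i,k}$ and over its complement. By independence, it integrates to zero over every atom generated by $E_{1,k},\dots,E_{m,k}$. The dual solution is constant on these atoms, so every $S\in\cS^k$ is a union of them. Define $\theta_s=\pi_s\big(G_K(x)+\sum_if_i\big)$, with $f_i$ evaluated in scenario $s$. Then
\[
\sum_{s\in S}\theta_s=\E\big[(G_K(x)-\E Y_k+Y_k)\one_S\big]\ge\E[Y_k\one_S].
\]
Thus $\theta$ is feasible in~\eqref{eq:model}, and $\one^\top\theta=G_K(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Call $B^\top\lambda$ the gradient of $\lambda$. A \emph{$j$-wall} is a hyperplane $\{h:(\lambda-\lambda')^\top(h-B\bar x^j)=0\}$, where $\lambda,\lambda'$ are vertices with different gradients. On a ball that meets no $j$-wall, all dual vertices that are optimal at $\bar x^j$ have the same gradient. Every $j$-wall contains $B\bar x^j$. By~\eqref{eq:generic}, no $k$-wall with $k\ne j$ does, so walls of different iterations are distinct.

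Take $k\le K$ and an edge $\lambda\lambda'$ of $\Lambda$ whose ends have different gradients. The points $h$ for which this edge is the optimal dual face at $\bar x^k$ form a nonempty relatively open subset of a $k$-wall. Some closed ball centered at such a point meets no $j$-wall with $j\ne k$. Inside it, choose two smaller closed balls on which $\lambda$ and $\lambda'$, respectively, are the unique dual solutions at $\bar x^k$. By compactness, there is a $\delta>0$ such that these properties persist, for all $k$ and all such edges, when each iterate moves by at most $\delta$. Almost surely, all the smaller balls contain sample points once $N$ is large.

Suppose that $x^1,\dots,x^{K'}$, with $K'\le K$, lie within $\delta$ of $\bar x^1,\dots,\bar x^{K'}$. Let $u$ be a coupling of gradient-based partitions at these points. Scenarios $s$ and $t$ from the two smaller balls above share an aggregate in every iteration $j\ne k$. Since $\sum_ju_j=0$, it follows that $u_k(s)=u_k(t)$. Now $u_k$ is a function of the gradient in iteration $k$, and the graph of $\Lambda$ is connected. So $u_k$ is constant, hence zero, and $\kappa_{K'}=0$.

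Almost surely, the sampled recourse functions converge locally uniformly to the expected recourse function. The limit is differentiable because $h$ has a density. Subgradients along convergent sequences of points therefore converge to its gradient~\cite[Theorem 24.5]{rock}. Since $X$ is compact and the limiting masters have unique solutions, induction shows that the first $K$ iterates of any sampled single-cut runs converge to $\bar x^1,\dots,\bar x^K$. For large $N$, these iterates are thus within $\delta$ of their limits in every such run.

Finally, suppose that the first $k\le K$ iterates of a gradient-based scheme form a single-cut run. Then $\kappa_k=0$, and by Theorem~\ref{thm:collapse} the next iterate continues that run. Induction gives $\kappa_K=0$.
\end{proof}

\section{Two inequalities}

The first inequality is a known bound on normalized Krawtchouk polynomials; see~\cite{tao,dilv} for the bound and the method. We include the short proof.

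\begin{lemma}\label{lem:kraw}
For $2\le i\le N$ and $\rho=1-2w/N$,
\[
|\varphi_i(w)|\le\big(\rho^2+(1-\rho^2)\,i/N\big)^{i/2}.
\]
\end{lemma}
\begin{proof}
We have $(t-1)^w(t+1)^{N-w}=\sum_r\binom Nr\varphi_rt^{N-r}$, with $\varphi_1=\rho$ and $\varphi_2=(N\rho^2-1)/(N-1)$. Differentiate $N-i$ times. By Rolle's theorem, $\sum_{r\le i}\binom ir\varphi_rt^{i-r}=\prod_{r=1}^i(t+y_r)$ for some real $y_r$. Comparing coefficients gives $\prod_ry_r=\varphi_i$ and
\[
\frac1i\sum_ry_r^2=i\varphi_1^2-(i-1)\varphi_2=\rho^2+(1-\rho^2)\frac{i-1}{N-1}.
\]
Apply the arithmetic--geometric mean inequality to the $y_r^2$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $I(r)=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)$. For each integer $T\ge3$ there is a $\delta_T>0$ such that
\[
(1-1/T)\log(1+r^T)\le(1-\delta_T)I(r),\qquad0\le r\le1.
\]
\end{lemma}
\begin{proof}
We have $I(r)=\sum_{j\ge1}c_jr^{2j}$, where $c_j=1/(2j(2j-1))$ and $\sum_jc_j=\log2$. Let $\nu=\lfloor T/2\rfloor$ and $\sigma=\sum_{j\le\nu}c_j$. Since $c_j<\frac1{4j-3}-\frac1{4j+1}$,
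\[
\log2-\sigma<\frac1{4\nu+1}\le\frac{\log2}T.
\]
The weighted arithmetic--geometric mean inequality gives $I(r)\ge\sigma r^\beta$, where $\beta=\sigma^{-1}\sum_{j\le\nu}1/(2j-1)$. For $T=3$ we have $\beta=2$. For $T\ge4$ we have $\beta\le\frac{12}7\cdot\frac{2\nu}3$. In both cases $\beta\le2T/3$.

Finally, $y^{-2/3}\log(1+y)$ increases on $(0,1]$. Indeed, its derivative has the sign of $\frac y{1+y}-\frac23\log(1+y)$, which starts at zero, first rises and then falls, and is positive at $y=1$. Hence
\[
\log(1+r^T)\le r^{2T/3}\log2\le\frac{\log2}{\sigma}I(r).
\]
The lemma follows because $\sigma>(1-1/T)\log2$.
\end{proof}

\end{document}
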